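# The Optimal PAC Bound for Learners That Rarely Revise a Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

On an intersection-closed class, the closure algorithm meets the optimal PAC bound and changes its prediction at each point at most once, however many examples arrive. We determine, for every $k$, which classes can be PAC-learned with at most $k$ changes per point. They are exactly the classes for which a new combinatorial parameter, the $k$-th nested star number, is finite. The resulting hierarchy starts with the intersection-closed classes and contains all online learnable classes. It contains neither halfplanes nor decision trees of depth two.

We also determine the worst-case sample complexity on every level. At fixed confidence it is of order $\frac1\varepsilon\big(\log\frac1\varepsilon/\log\log\frac1\varepsilon\big)^{k-1}$. The main tool is a higher-order version of the inequality that defines the realizable disagreement coefficient.

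*Keywords:* PAC-learning, sample complexity, closure algorithm, mind changes, star number, disagreement coefficient

## 1. Introduction

In Valiant's realizable model [1], a class of VC-dimension $d$ can be learned from

$$O\left(\frac{d+\log(1/\delta)}{\varepsilon}\right)$$

examples, and this is optimal [2]. The upper bound is due to Hanneke [3]; see Rawal and Zhivotovskiy [4] for a simpler learner. Before that, Darnstädt [5] had answered a question of Auer and Ortner [6] by proving the same bound for the closure algorithm on intersection-closed classes.

The closure algorithm has a second property, which the general results do not provide: once it classifies a point correctly, it does so forever. Hanneke [7] showed that this monotonicity explains the absence of a factor $\log(1/\varepsilon)$ from its bound. We ask how far such behavior extends beyond intersection-closed classes, and at what cost.

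Call a change of the predicted label of $x$, as the sample grows, a *revision at $x$*. Counting revisions goes back to Putnam's $k$-trial predicates [8]. In applications they are studied as prediction churn [9] and negative flips [10]. On average over the training distribution they are easy to control: if one retrains only at powers of two, the expected errors are summable. The expected error can also be made monotone, as shown by Bousquet et al. [11]. Neither fact protects an individual point or a test distribution that differs from the training distribution. We therefore ask for a bound that holds at every point.

The case of one revision is essentially learning with one-sided error, which is understood through the work of Natarajan [12] and Hanneke [13]. Beyond it, earlier work gives two sufficient conditions. The algorithm of Helmbold, Sloan and Warmuth [14] for nested differences of intersection-closed classes makes boundedly many revisions. A mistake-bounded online learner [15] also yields such an algorithm, by publishing its longest-surviving hypothesis. We know of no earlier result that rules out a constant bound for any class of finite VC-dimension.

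We define numbers $s_k(\mathcal C)$ by nesting the stars of Hanneke and Yang [16], and prove that $\mathcal C$ is PAC-learnable with $k$ revisions per point if and only if $s_k(\mathcal C)<\infty$. The positive direction holds for a deterministic learner and every realizable input sequence. The negative direction holds for randomized learners, i.i.d. examples and arbitrarily large sample complexity. Whenever $k$ revisions suffice, they suffice with

$$O\left(\frac1\varepsilon\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{k-1}\right)$$

examples, for a fixed class and confidence. For every $k$ this bound is attained. The case $k=1$ is the rate in Darnstädt's theorem, which we use in the proof.

The realizable disagreement coefficient of Darnstädt, Simon and Szörényi [17] compares the mass of the disagreement region with the largest error in the version space. Our key lemma gives the same kind of bound for a smaller region. Outside that region the version space may still disagree, but its disagreements are one level simpler.

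## 2. Preliminaries

### 2.1. Notation and basic definitions

To avoid questions of measurability we take the domain $X$ to be countable. No bound depends on $X$, and geometric examples are understood over the rationals. Concepts are subsets of $X$, identified with their indicator functions. For a class $\mathcal C\subseteq2^X$, a target $t\in\mathcal C$ and a distribution $D$, the error of $h\subseteq X$ is $D(h\triangle t)$. The *version space* of a sample consists of the concepts consistent with it.

Logarithms are natural, $[b]=\{1,\dots,b\}$, and

$$\Lambda(m):=\frac{\log m}{\log\log m}\qquad(m\ge16).$$

A *learner* $L$ reads a sequence of labeled examples. After $m$ of them it outputs a hypothesis $h_m\subseteq X$, which need not belong to $\mathcal C$. A randomized learner also has access to a random seed. Let $\varepsilon_L(m,\delta)$ be the least $\varepsilon$ such that, for all $t\in\mathcal C$ and all $D$, on i.i.d. examples

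$$\Pr\big(D(h_m\triangle t)>\varepsilon\big)\le\delta .$$

We call $L$ a *PAC-learner* if $\varepsilon_L(m,\delta)\to0$ as $m\to\infty$, for every $\delta>0$. As in [5], the learner is not given $\varepsilon$ or $\delta$, and running time is not considered.

**Definition 1.** Put $h_0=\emptyset$. A *revision at $x$* is an index $m\ge1$ with $h_m(x)\ne h_{m-1}(x)$. A learner is *$k$-revising* if it makes at most $k$ revisions at each point, for every seed and every sequence labeled by a concept in $\mathcal C$.

The choice of $h_0$ is a normalization. Starting from another set $h_0$ amounts to learning the class $\{c\triangle h_0: c\in\mathcal C\}$, and saves at most one revision.

### 2.2. Two known bounds

The *closure algorithm* outputs the intersection of all concepts that contain the positive examples.

**Theorem 2** (Darnstädt [5])**.** *For a class of VC-dimension at most $v$ that is closed under arbitrary intersections, the error of the closure algorithm after $n$ examples is $O\big((v+\log(2/\delta))/n\big)$ with probability at least $1-\delta$.*

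The second bound is the usual localized form of the theorem of Blumer et al. [18].

**Lemma 3.** *Let $\mathcal H\subseteq2^X$ have VC-dimension at most $v$, where $v\ge1$, and fix $Z\subseteq X$. With probability at least $1-\delta$ over $n$ independent points from $D$, every $H\in\mathcal H$ that contains none of them satisfies*

$$D(H\cap Z)=O\left(\frac{v\log\big(2+nD(Z)/v\big)+\log(2/\delta)}{n}\right).$$

*Proof.* The case $Z=X$ is the bound of [18]. For general $Z$ the claim is trivial if $nD(Z)\le8\log(2/\delta)$. Otherwise, by a Chernoff bound, at least $\lceil nD(Z)/2\rceil$ points fall into $Z$ with probability at least $1-\delta/2$. Apply the case $Z=X$ to the first $\lceil nD(Z)/2\rceil$ of these points and the distribution $D(\cdot\mid Z)$, and multiply by $D(Z)$. □

## 3. Nested stars

For words $u,v$, let $|u\wedge v|$ denote the length of their longest common prefix.

**Definition 4.** Let $V\subseteq\mathcal C$, $Y\subseteq X$, $k\ge0$, $b\ge1$ and $y\in\{0,1\}$. A *$(k,b,y)$-star in $(V,Y)$* consists of concepts $c_u\in V$ and points $x_u\in Y$, indexed by $u\in[b]^k$, such that

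$$c_u(x_v)\equiv y+|u\wedge v|\pmod 2\qquad\text{for all }u,v\in[b]^k.$$

The *$k$-th nested star number* $s_k(\mathcal C)$ is the supremum of all $b$ for which $(\mathcal C,X)$ contains a $(k,b,1)$-star, or $0$ if there is no such $b$.

A $(0,b,y)$-star is a single pair with $c(x)=y$. For $k\ge1$, a $(k,b,y)$-star consists of $b$ stars with parameters $(k-1,b,1-y)$, where the concepts of each take the value $y$ on all points of the others.

For $b\ge2$ the points of a star are distinct. Indeed, if $u\ne v$, any $w$ with $|w\wedge u|=|u\wedge v|+1$ satisfies $c_w(x_u)\ne c_w(x_v)$. Also, a shattered set of size $b^k$ carries a $(k,b,1)$-star, so

$$VC(\mathcal C)<(s_k(\mathcal C)+1)^k.\tag{1}$$

**Example 5.** In a $(1,b,1)$-star, $c_i$ contains all of $x_1,\dots,x_b$ except $x_i$. Such concepts exist exactly when these points are shattered by the intersections of concepts, the empty intersection being $X$. Thus $s_1(\mathcal C)$ is the VC-dimension of the intersection closure of $\mathcal C$, as observed in [13].

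Every class of finite Littlestone dimension has $s_k<2$ for some $k$. To see this, take a $(2n+2,2,1)$-star. For $0\le i,j\le n$, let $u_i$ begin with exactly $2i$ ones and $v_j$ with exactly $2j+1$ ones. Then $c_{u_i}(x_{v_j})=1$ if and only if $i\le j$. Binary search on these points forces $\lfloor\log_2(n+1)\rfloor$ mistakes.

**Example 6.** The following classes in the plane have $s_k=\infty$ for every $k$.

*Decision trees of depth two, and unions of two axis-aligned rectangles.* We use the standard representation of cographs as permutation graphs. Put

$$x_u=\Big(\sum_{i}u_i(2b)^{-i},\ \sum_i(-1)^{i-1}u_i(2b)^{-i}\Big).$$

For $u\ne v$, the two coordinates of $x_v-x_u$ have the same sign exactly when $|u\wedge v|$ is even. Let $c_u$ be the set of points $p$ on which the tests $p_1\ge(x_u)_1$ and $p_2\ge(x_u)_2$ agree. If $k$ is odd, raise the first threshold slightly, so that $c_u(x_u)=0$.

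*Halfplanes.* Suppose a $(k,b,1)$-star is realized by the upper sides of non-vertical lines, with no point on a line. This is possible for $k=0$. Reflecting the points and lines in the horizontal axis gives a $(k,b,0)$-star. For $a\in[b]$, take its image under

$$(p_1,p_2)\mapsto(a+\sigma p_1,\ a^2+2a\sigma p_1+\sigma^2p_2),\qquad\sigma>0,$$

which preserves all labels. As $\sigma\to0$, the points of copy $a$ tend to $(a,a^2)$, and its lines tend to the tangent of the parabola there. For small $\sigma$, the points of each copy therefore lie above the lines of all other copies. This is a $(k+1,b,1)$-star.

The next lemma removes one level of nesting. For $j=1$ it is a one-sided bound on the realizable disagreement coefficient, of the kind proved in [17]. The minimax step is the one used for fractional domination in tournaments [19] and in digraphs of bounded independence number [20].

**Lemma 7.** *Let $j\ge1$, $b\ge2$ and $V\neq\emptyset$, and suppose that $(V,Y)$ contains no $(j,b,y)$-star. Then there is $Y'\subseteq Y$ such that $(V,Y')$ contains no $(j-1,b,1-y)$-star and, for every finite measure $Q$ on $X$,*

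$$Q(Y\setminus Y')\le b^{2j}\sup_{c\in V}Q(\{x\in Y:c(x)\ne y\}).\tag{2}$$

*Proof.* Call the $(j-1,b,1-y)$-stars in $(V,Y)$ *blocks*. Each has $N=b^{j-1}$ concepts and $N$ points. A concept *hits* a block if it differs from $y$ at some point of the block. Write $T\to T'$ if some concept of $T$ hits $T'$.

Among any $b$ blocks $T_1,\dots,T_b$, with repetitions allowed, there are $i\ne i'$ with $T_i\to T_{i'}$. Otherwise they would form a $(j,b,y)$-star. Hence two independent draws from any finitely supported distribution $\pi$ on blocks satisfy $\Pr(T\to T')\ge b^{-2}$. By averaging, some concept of $V$ hits a $\pi$-random block with probability at least $1/(b^2N)$.

Fix finitely many blocks. The concepts of $V$ have only finitely many restrictions to their points, so the minimax theorem applies. It gives a finitely supported distribution $\lambda$ on $V$ that hits each of these blocks with probability at least $1/(b^2N)$. Each of them therefore contains a point $x$ with

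$$\lambda(\{c:c(x)\ne y\})\ge \frac1{b^2N^2}=b^{-2j}.$$

Let $W\subseteq[0,1]^X$ be the closed convex hull, in the product topology, of the functions $x\mapsto\mathbf 1[c(x)\ne y]$ with $c\in V$. For each block $T$, the set $\{w\in W:\max_{x\in T}w(x)\ge b^{-2j}\}$ is closed. We have shown that any finitely many of these sets intersect. Since $W$ is compact, some $w$ belongs to all of them.

Put $Y'=\{x\in Y:w(x)<b^{-2j}\}$. No block has all its points in $Y'$. Moreover $Q(Y\setminus Y')\le b^{2j}\int_Yw\,dQ$. As $X$ is countable, this integral is a continuous linear function of $w\in[0,1]^X$. It is therefore at most the supremum in (2). □

The set $Y'$ does not depend on $Q$, so a learner can choose it without knowing the distribution.

## 4. PAC bounds

### 4.1. The upper bound

**Theorem 8.** *Let $k\ge1$ and $s_k(\mathcal C)<\infty$. Then $\mathcal C$ has a deterministic $k$-revising learner $L$ with*

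$$\varepsilon_L(m,\delta)\le K\,\frac{\Lambda(m)^{k-1}\log(2/\delta)}{m}$$

*for all $m\ge16$ and $\delta\in(0,1)$. The constant $K$ depends only on $k$ and $s_k(\mathcal C)$.*

*Proof.* Let $b=s_k(\mathcal C)+2$ and $y_i=(i+1)\bmod2$. Implied constants may depend on $k$ and $b$.

*The learner.* It maintains a partition of $X$ into *cells*, each with a *level* in $\{0,\dots,k-1\}$. Initially $X$ is the only cell and has level $0$. With $V$ the current version space, the invariant is

$$(V,Y)\text{ contains no }(k-i,b,y_i)\text{-star, for every cell $Y$ of level }i.\tag{3}$$

To *split* a cell $Y$ of level $i\le k-2$, apply Lemma 7 with $j=k-i$ and $y=y_i$. The set $Y'$ becomes a cell of level $i+1$, and $Y\setminus Y'$ remains at level $i$. Both splitting and shrinking $V$ preserve (3).

The learner works in rounds $r=1,2,\dots$ with batch sizes

$$n_r=\prod_{a=1}^r\lceil\sqrt a\,\rceil.$$

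In round $r$ it treats the levels $i=0,\dots,k-2$ in this order. For each level it performs the following *step* twice: read $n_r$ new examples, then split every cell of level $i$.

Let $\mathcal P_r$ be the partition after round $r$, with $\mathcal P_0=\{X\}$. Since $n_{r+1}\ge2n_r$, it is determined by at most the first $4(k-1)n_r$ examples. During the first $r$ rounds each cell is split at most $2r$ times, so at most $(2r)^i$ cells of level $i$ are created.

At time $m\ge1$, let $r$ be the largest index with $4kn_r\le m$, or $0$ if there is none. Let $V_m$ be the version space of the first $m$ examples. Define $\ell_m(x)$ as the level of $x$ in $\mathcal P_r$, increased by one if that level is $k-1$ and all concepts in $V_m$ give $x$ the label $y_{k-1}$. The output is

$$h_m(x)=\ell_m(x)\bmod2 .$$

Since $\ell_m(x)$ is nondecreasing in $m$ and lies in $\{0,\dots,k\}$, the learner is $k$-revising. For $k=1$ it is the closure algorithm.

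Fix $t$, $D$ and $m$, and write $\Delta=\log(2/\delta)$. By enlarging $K$ we may assume $r\ge1$. Each of the $2k-1$ probabilistic bounds below is applied with failure probability $\delta/(2k)$.

*Errors on a level $i\le k-2$.* Consider one step for this level in round $r$, and condition on everything before its batch. Let $Y_1,\dots,Y_p$ be the cells of level $i$, and put

$$Z=\{x\in Y_1\cup\dots\cup Y_p:t(x)=y_i\}.$$

These are the points of level $i$ for which the label $i\bmod 2$ is wrong. Let $Z'$ be the part of $Z$ that remains at level $i$ after the step. Applying (2) to the restriction of $D$ to $Z$ gives

$$D(Z')\le b^{2k}\sum_{a=1}^p\ \sup_{c\in V}D\big(Z\cap Y_a\cap(c\triangle t)\big).$$

Consider the sets $\bigcup_a\big(Y_a\cap(c_a\triangle t)\big)$ with $c_1,\dots,c_p\in\mathcal C$. By (1) they form a family of VC-dimension at most $v:=(2r)^ib^k$. If all $c_a$ belong to $V$, the set contains no point of the batch. Lemma 3 therefore yields

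$$n_rD(Z')=O\Big(v\log\big(2+n_rD(Z)/v\big)+\Delta\Big).\tag{4}$$

As in Simon's learner [21], repeating the step replaces a logarithm by an iterated logarithm. For the first step, (4) is $O(v\log(2+n_r)+\Delta)$. Insert this into (4) for the second step, and use $n_r\le r^r$ and $v\log(1+\Delta/v)\le\Delta$. The wrongly labeled points left at level $i$ have mass

$$O\left(\frac{r^i\log(r+1)+\Delta}{n_r}\right).$$

No point enters level $i$ later in the round. Since $m<4k\lceil\sqrt{r+1}\,\rceil n_r$, the error of $h_m$ on level $i$ is

$$O\left(\frac{r^{i+1/2}\log(r+1)+\sqrt r\,\Delta}{m}\right)=O\left(\frac{r^{k-1}\Delta}{m}\right).\tag{5}$$

*Errors on level $k-1$.* Condition on the first $r$ rounds. Let $V$ be the version space at their end, let $Y_1,\dots,Y_p$ be the cells of level $k-1$, and put $y=y_{k-1}$.

Let $\mathcal G_a$ consist of all intersections of the sets $\{x\in Y_a:c(x)=y\}$ with $c\in V$. By (3) and the argument of Example 5, $VC(\mathcal G_a)<b$. Hence

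$$\mathcal G=\{G_1\cup\dots\cup G_p:G_a\in\mathcal G_a\}$$

is intersection-closed and has VC-dimension at most $b(2r)^{k-1}$. It contains $Z=\{x\in\bigcup_aY_a:t(x)=y\}$.

At least $m-4(k-1)n_r\ge m/k$ of the first $m$ examples come after round $r$. Let $G$ be the output of the closure algorithm for $\mathcal G$ on these points, with target $Z$.

For $c\in V_m$, the set $\bigcup_a\{x\in Y_a:c(x)=y\}$ belongs to $\mathcal G$ and contains all sample points in $Z$. It therefore contains $G$, and so $h_m=y$ on $G$. Since $t\in V_m$, the hypothesis $h_m$ is also correct on $\bigcup_aY_a\setminus Z$. By Theorem 2, its error on level $k-1$ is at most

$$D(Z\setminus G)=O\left(\frac{r^{k-1}+\Delta}{m}\right).\tag{6}$$

Finally, $\sqrt{r!}\le n_r\le m$ gives $r=O(\Lambda(m))$. Adding (5) and (6) proves the theorem. □

### 4.2. Forcing revisions

Both lower bounds use distributions that reveal a random word one letter at a time. We first isolate the common argument.

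Let $\omega$ be uniform in $[B]^E$. For $e\in[E+1]$, let $P_e$ and $P'_e$ be distributions on $X\times\{0,1\}$, depending on $\omega$, with these properties:

1. For $e\le E$, the distribution $P_e$ depends only on $\omega_{\le e}$, and $P'_e$ only on $\omega_{<e}$. Their total variation distance is at most $1/B$. Also $P_{E+1}=P'_{E+1}$.
2. For every $e$ and $\omega$, some concept in $\mathcal C$ is consistent with the supports of $P_1,\dots,P_{e-1},P'_e$.

Given weights $1=w_1\ge\dots\ge w_{E+1}>w_{E+2}=0$, put

$$P=\sum_{e=1}^{E+1}(w_e-w_{e+1})P_e .$$

By property 2 for $e=E+1$, this distribution is realizable.

**Lemma 9.** *Let $e\in[E+1]$, $y\in\{0,1\}$ and $\gamma>0$. Let $z$ be a point determined by $\omega$ such that*

$$P'_e(\{(x,y)\})\ge\gamma\Pr(z=x\mid\omega_{<e})\qquad\text{for all }x.$$

*Draw $\omega$ and run a learner $L$ on independent examples from $P$. Then, for all $n$ and $\delta$,*

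$$\Pr(h_n(z)\ne y)\le\delta+\frac{\varepsilon_L(n,\delta)}{\gamma w_e}+n\Big(\frac{w_e}{B}+w_{e+1}\Big).$$

*Proof.* The distribution

$$P^*=\sum_{j<e}(w_j-w_{j+1})P_j+w_eP'_e$$

is realizable and depends only on $\omega_{<e}$. Its total variation distance from $P$ is at most $w_e/B+w_{e+1}$. Running $L$ on $P^*$ instead of $P$ thus changes the probability by at most the last term.

In the new experiment, $z$ and $h_n$ are independent given $\omega_{<e}$. Given $\omega_{<e}$ and $h_n$, the probability of $h_n(z)\ne y$ is therefore at most the $P^*$-error of $h_n$ divided by $\gamma w_e$. That error exceeds $\varepsilon_L(n,\delta)$ with probability at most $\delta$. □

**Theorem 10.** *Let $s_k(\mathcal C)=\infty$. For every PAC-learner of $\mathcal C$, possibly randomized, and every $\eta>0$, there are a target, a distribution and a point at which the learner makes at least $k+1$ revisions with probability at least $1-\eta$.*

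*Proof.* Put $E=k$, $\delta=\eta/(4k+4)$, $w_1=1$ and $n_0=0$. For $e=1,\dots,k+1$ in turn, choose $n_e>n_{e-1}$ with $\varepsilon_L(n_e,\delta)\le\delta w_e$. If $e\le k$, put $w_{e+1}=\min\{w_e,\delta/n_e\}$. Then choose an integer $B\ge\max\{2,n_{k+1}/\delta\}$ and a $(k,B+1,1)$-star.

Let $P'_e$ be uniform on the examples $(x_v,\ e\bmod2)$ with $v\in[B]^k$ and $v_{<e}=\omega_{<e}$. For $e\le k$, let $P_e$ be $P'_e$ conditioned on $v_e\ne\omega_e$, and let $P_{k+1}=P'_{k+1}$. Property 1 is immediate. Property 2 is witnessed by $c_u$, where $u$ is $\omega_{<e}$ padded with the letter $B+1$.

Apply Lemma 9 with $z=x_\omega$ and $\gamma=1$. It gives

$$\Pr\big(h_{n_e}(x_\omega)\ne e\bmod2\big)\le4\delta\qquad(e=1,\dots,k+1).\tag{7}$$

With probability at least $1-\eta$, the predictions at times $0,n_1,\dots,n_{k+1}$ therefore alternate. The same holds for some fixed $\omega$. □

### 4.3. A matching lower bound

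Fix $k\ge2$. A *path* is an infinite sequence $\beta$ of nonnegative integers, and paths are ordered lexicographically. The domain consists of all pairs $x=(a,M)$, where $M=\{e_1<\dots<e_{k-1}\}$ is a set of positive integers and $a$ is a word of $e_{k-1}$ nonnegative integers.

If $a$ is a prefix of $\beta$, put $f_\beta(x)=k\bmod2$. Otherwise let $e$ be the first position with $\beta_e\ne a_e$. We then say that $\beta$ *leaves $a$ at $e$*, downward if $\beta_e<a_e$ and upward otherwise. In this case put

$$f_\beta(x)=\begin{cases}i\bmod2&\text{if }e=e_i,\\0&\text{if }e\notin M\text{ and }\beta_e<a_e,\\1&\text{if }e\notin M\text{ and }\beta_e>a_e.\end{cases}$$

Let $\mathcal C_k$ consist of all sets $f_\beta\triangle H$ with $|H|\le1$.

**Lemma 11.** *$s_k(\mathcal C_k)<\infty$.*

*Proof.* We use two claims.

*Claim A. Given paths $\beta^1\le\dots\le\beta^{2k-1}$, at most one point $x$ satisfies $f_{\beta^j}(x)=j\bmod2$ for all $j$.*

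Fix such a point $x=(a,M)$. In increasing order, the paths first leave $a$ downward at positions $1,2,\dots,e_{k-1}$. Then come the paths that extend $a$, and then those that leave $a$ upward at positions $e_{k-1},\dots,2,1$.

The paths thus split into consecutive, possibly empty, intervals $I_0,\dots,I_{2k-1}$, with $f_\beta(x)=j\bmod2$ on $I_j$, such that:

- $I_k$ consists of the paths that extend $a$;
- for odd $i\in[k-1]$, $I_i$ consists of those that leave $a$ downward at $e_i$;
- for even $i\in[k-1]$, $I_{2k-i}$ consists of those that leave $a$ upward at $e_i$.

The $2k-1$ given labels alternate and start with $1$, which forces $\beta^j\in I_j$. Hence $e_i$ is the first position at which $\beta^k$ differs from $\beta^i$ (for odd $i$) or from $\beta^{2k-i}$ (for even $i$). This determines $M$, and $a$ is the prefix of $\beta^k$ of length $e_{k-1}$. Claim A follows.

A *subtree of width $w$* in $[b]^j$ is obtained by keeping $w$ first letters, then $w$ second letters after each of them, and so on. We identify it with $[w]^j$ by numbering the kept letters at each node in any order. This preserves lengths of common prefixes.

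*Claim B. Fix $j,w\ge1$ and $\alpha>0$, and let $b$ be large enough. Every linearly ordered $U\subseteq[b]^j$ with $|U|\ge\alpha b^j$ contains a subtree of width $w$ on which, for a suitable numbering, the order is lexicographic.*

This is clear for $j=1$. For $j\ge2$, group $U$ by first letter. At least $\alpha b/2\ge w$ groups have at least $\alpha b^{j-1}/2$ elements. Choose $w$ of them and let $q=\lfloor\alpha b^{j-1}/(2w)\rfloor$.

Scan $U$ in order until one chosen group has appeared $q$ times. Keep those $q$ elements, retire the group, reset the counts and continue. Each remaining group loses fewer than $q$ elements per phase, so all $w$ phases finish. The kept sets lie in disjoint intervals of $U$. Applying induction to each of them, with density $\alpha/(4w)$, proves Claim B.

Now suppose $s_k(\mathcal C_k)=\infty$. Take a sufficiently wide $(k,b,1)$-star with $c_u=f_{\beta(u)}\triangle H_u$, and order its indices by $\beta(u)$, breaking ties arbitrarily. By Claim B we may pass to a lexicographically ordered subtree of width $w>3^{k+1}$.

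Inside it choose a uniformly random subtree of width $3$, preserving the order. Given that $u$ is kept, any fixed $v\ne u$ is kept with probability at most $3/w$. The expected number of kept pairs $u\ne v$ with $x_v\in H_u$ is thus at most $3^{k+1}/w<1$. We obtain a $(k,3,1)$-star in which $\beta(u)$ is nondecreasing in $u$ and

$$f_{\beta(u)}(x_v)=c_u(x_v)\qquad\text{for all }u\ne v.$$

For $i\in[k]$, let $u^i$ consist of $i-1$ twos followed by ones. For $i\in[k-1]$, let $u^{2k-i}$ consist of $i-1$ twos followed by threes. Then $u^1<\dots<u^{2k-1}$. Both $v=2\cdots22$ and $v=2\cdots23$ differ from all $u^j$ and satisfy $c_{u^j}(x_v)=j\bmod2$ for all $j$. Their points are distinct, which contradicts Claim A. □

**Theorem 12.** *Let $k\ge2$ and $\delta=1/(20k)$. Let $L$ be a $k$-revising PAC-learner of $\mathcal C_k$, possibly randomized, with $\varepsilon_L(n,\delta)\le(\log n)^k/n$ for all large $n$. Then*

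$$\varepsilon_L(m,\delta)=\Omega\left(\frac{\Lambda(m)^{k-1}}{m}\right).$$

*In particular, no $k$-revising PAC-learner of $\mathcal C_k$ has $\varepsilon_L(m,\delta)=o(\Lambda(m)^{k-1}/m)$.*

*Proof.* We begin with an observation about last revisions. Let $S$ be a finite sequence consistent with $c\in\mathcal C_k$, and let $x$ be a point. Then the following event has probability zero over the seed: on $S$, the learner makes $k$ revisions at $x$ and ends with a label different from $c(x)$. Otherwise, take the target $c$ and the uniform distribution on $x$ and the points of $S$. With positive probability the sample begins with $S$ and the learner errs at $x$ forever, so it is not a PAC-learner.

Now let $m$ be large. Put $\rho=\lceil(\log m)^{2k}\rceil$ and $B=\rho^2$. Let $E$ be the largest integer with $\rho^{2E+1}\le m$, and let $N=\binom E{k-1}$. Then $E=\Theta(\Lambda(m))$ and $N\le(\log m)^{k-1}$. Set

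$$w_e=\rho^{2-2e},\qquad n_e=\rho^{2e-1}\qquad(e\in[E]),\qquad w_{E+1}=\frac N{2m}\le\rho^{-2E}.$$

Let $\beta$ be $\omega\in[B]^E$ followed by zeros. For each $M\subseteq[E]$ of size $k-1$, define the *test point*

$$z_M=(\omega_{\le\max M},\,M).$$

Let $P_{E+1}=P'_{E+1}$ be uniform on the $N$ test points, labeled $k\bmod2$.

For $e\le E$, an example of $P'_e$ is drawn as follows. Choose $M=\{e_1<\dots<e_{k-1}\}\subseteq[E]$ uniformly among the sets that contain $e$, say $e=e_i$. Choose $a\in[B]^{\max M}$ uniformly subject to $a_{<e}=\omega_{<e}$. Give $(a,M)$ the label $i\bmod2$. Let $P_e$ be $P'_e$ conditioned on $a_e\ne\omega_e$.

Property 1 holds. Property 2 is witnessed by the path $\omega_{<e}$ followed by zeros. In particular, the mixture $P$ is labeled by $f_\beta$.

Fix $M$. For each $i\in[k-1]$, Lemma 9 with $e=e_i$, $z=z_M$ and $\gamma=1/N$ gives

$$\Pr\big(h_{n_{e_i}}(z_M)\ne i\bmod2\big)\le\delta+\frac{N(\log m)^k+2}{\rho}=\delta+o(1).$$

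So with probability at least $3/4$, all these $k-1$ predictions are as prescribed.

The point $z_M$ lies outside the supports of $P_1,\dots,P_E$, so its mass is $1/(2m)$. It is therefore absent from the first $m$ examples with probability at least $1/2$. With probability at least $1/4$ both events occur.

In that case, predicting $k\bmod2$ at time $m>n_E$ would require a $k$-th revision at $z_M$. But the sample is also consistent with $f_\beta\triangle\{z_M\}$. By the opening observation, $h_m$ almost surely does not make this prediction, and so it errs at $z_M$.

The expected fraction of misclassified test points is thus at least $1/4$. Hence, for some fixed $\omega$, this fraction exceeds $1/8$ with probability at least $1/7>\delta$. It follows that $\varepsilon_L(m,\delta)\ge N/(16m)=\Omega(\Lambda(m)^{k-1}/m)$. □

### 4.4. The main result

Theorems 8, 10 and 12, together with Lemma 11, give the following.

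**Theorem 13.** *Let $k\ge1$. A class $\mathcal C$ has a $k$-revising PAC-learner if and only if $s_k(\mathcal C)<\infty$. In that case it has one whose sample complexity, for every fixed $\delta$, is*

$$O\left(\frac1\varepsilon\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{k-1}\right).$$

*For every $k$ there are a class with $s_k<\infty$ and a $\delta>0$ for which no $k$-revising PAC-learner achieves a smaller order.*

For $k=1$, the last statement is the general lower bound of [2].

The hierarchy is strict. Indeed $s_{k-1}(\mathcal C_k)=\infty$, since otherwise Theorem 8 would contradict Theorem 12. For $k\ge3$, the bound also exceeds the $O(\log(1/\varepsilon)/\varepsilon)$ examples that suffice for an arbitrary consistent learner [18].

Outside the hierarchy, the same argument determines how often an optimal PAC-learner must revise.

**Corollary 14.** *Let $\mathcal C$ have finite VC-dimension and $s_k(\mathcal C)=\infty$ for all $k$, as do the classes of Example 6. Let $L$ satisfy $\varepsilon_L(n,1/20)=O(1/n)$. Then for every large $m$ there are a target, a distribution and a point at which $L$ makes $\Omega(\log m)$ revisions in expectation during the first $m$ examples. Conversely, the optimal PAC bound can be met with $O(\log m)$ revisions at every point.*

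*Proof.* Choose an integer $A\ge1$ with $\varepsilon_L(n,1/20)\le A/n$ for all $n$. Use the construction in the proof of Theorem 10 with

$$\delta=\tfrac1{20},\qquad B=400A,\qquad w_e=B^{1-e},\qquad n_e=20A/w_e,\qquad k+1=\lfloor\log m/\log B\rfloor.$$

Then $n_{k+1}\le m$, and Lemma 9 again gives (7). Each interval between consecutive times $0,n_1,\dots,n_{k+1}$ thus contains a revision at $x_\omega$ with probability at least $3/5$. For some fixed $\omega$, the expected number of revisions is at least $3(k+1)/5$.

For the converse, retrain the learner of [3] whenever the sample size is a power of two. □

## 5. Conclusions and final remarks

Intersection-closed VC classes and their subclasses form the first level of a strict hierarchy, indexed by the number of times a PAC-learner has to change its prediction at a single point. Each level is characterized by one family of forbidden patterns. Each further level multiplies the worst-case sample complexity by $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The union of the levels lies strictly between online learnability and PAC-learnability. For halfplanes, no learner can bound the number of revisions, whatever its sample complexity.

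The sharpness in Theorem 13 concerns the dependence on $\varepsilon$ for the hardest classes of each level. We have not optimized the dependence on $s_k$ or $\delta$. Our learner is improper and uses the order of the examples, and we do not know the corresponding characterization for proper or order-independent learners. It also remains open which classes admit sample complexity $O(1/\varepsilon)$ together with some constant number of revisions.
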